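# One Relevant Feature Almost Always Completes the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Representations (PSRs) can use domain knowledge in the form of a function $f:\mathcal O^*\to\mathbb R^m$ of the history. Jiang, Kulesza and Singh proved that if $d$ components of $f$ are linearly relevant to a system of rank $r$, a consistent model needs only $r(r-d)$ operator entries per observation. We show that one nonconstant relevant component does much more, under an algebraic condition met by almost every hidden Markov model (HMM). Whatever its other components are, $f$ confines the system to at most $m$ families, each with at most $|\mathcal O|-2$ parameters. The law of length-$L$ sequences can then be learned to total variation $\varepsilon$ from $O((|\mathcal O|+\log m)/\varepsilon^2)$ samples. This bound is optimal, and it involves neither $r$, $L$, nor any singular value. When a relevant component is known, we also give an efficient spectral algorithm.

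## 1 Introduction

A learner that models a dynamical system must summarize each history by a state. Users can often supply part of that summary, and one would like to know how much data their contribution saves.

Jiang, Kulesza and Singh [1] formalized this question with the PSR-$f$ model. Their main result (Theorem 4 of [1]) says that a principal-angle algorithm is consistent when given core tests and histories, the rank $r$, and the number $d$ of relevant components of $f$. Each relevant component replaces one test, so $r-d$ tests and $|\mathcal O|r(r-d)$ operator entries are left to be learned. No convergence rate is given.

This accounting does not use the fact that $f$ can be evaluated on extensions of a history at no cost in data. We use those values to strengthen the theorem in three ways.

- **An optimal rate.** For a class of *dense* systems, which includes almost every HMM, one nonconstant relevant component gives error $O(\sqrt{(|\mathcal O|+\log m)/N})$ from $N$ sequences of any length. The estimator needs no tests, histories, or ranks. With the algorithm of [1] as a fallback, it is also consistent wherever that algorithm is.
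- **Exact recovery.** For almost every HMM with at least $|\mathcal O|$ states, such a component lets us return the true system exactly, with failure probability $e^{-\Omega(N)}$.
- **Efficient learning.** If the relevant component is known, a spectral algorithm attains the rate $\sqrt{|\mathcal O|/N}$ up to a lower-order term.

The estimator for arbitrary $f$ is not claimed to be computationally efficient. We also prove that the density condition cannot simply be dropped.

## 2 Background

A system $M$ assigns to each $x\in\mathcal O^*$ the probability $P(x)$ that its output begins with $x$. Here $2\le|\mathcal O|<\infty$, and $P(t|h)=P(ht)/P(h)$. The data are independent sequences of length $L$, and $\mathrm{TV}$ is total variation distance on $\mathcal O^L$.

**Realizations** The rank $r$ of $M$ is the rank of the matrix $[P(ht)]_{t,h}$. A system of finite rank has a minimal real realization of dimension $r$, unique up to change of basis [2]:
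$$P(x)=v^\top B_xb,\qquad B_x:=B_{x_{|x|}}\cdots B_{x_1}.$$
The state after history $h$ is $b(h)=B_hb/P(h)$. An HMM with transition matrix $T$ and emission vectors $e_o$ is realized by $B_o=T\,\mathrm{diag}(e_o)$ and $v=\mathbf 1$.

**Relevance** Suppose $P(h)>0$ for all $h$. Let
$$V_M=\mathrm{span}\{h\mapsto P(t|h):t\in\mathcal O^*\}=\{h\mapsto u^\top b(h):u\in\mathbb R^r\},$$
and let $W_f$ be the span of the coordinates of $f$. By Proposition 2 of [1], the linearly relevant components of $f$ form the space $V_M\cap W_f$. Its dimension is $d=\mathrm{rank}(f;M)$.

Constants are relevant to every system. We call $f$ *informative* for $M$ if $V_M\cap W_f$ contains a nonconstant function. This holds whenever $d\ge2$, and also when $d=1$ and the component is not constant. As in [1], the learner knows the function $f$ but not which components are relevant.

## 3 Dense Systems: Definitions and Properties

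An example shows why counting components understates their value. Suppose $g(h)=P(o|h)$ for a known observation $o$. Then
$$P(o^j|h)=g(h)\,g(ho)\cdots g(ho^{j-1}).$$
If the tests $o^j$ form a core set, this one feature yields all $r$ coordinates of the state. In general, the relevant feature is an unknown combination of tests, hidden among irrelevant features. The next condition handles that case.

**Definition 1.** *$M$ is dense if $2\le r<\infty$, every $B_o$ is invertible, and no nonzero homogeneous polynomial on $r\times r$ matrices vanishes at all the products $B_x$.*

Dense systems have full support. Indeed, $P(h)=0$ would force $B_hb=0$ by minimality, which invertibility rules out.

**Proposition 1.** *For each $r\ge2$, Lebesgue-almost every $r$-state HMM is dense and has rank $r$. If $r\ge|\mathcal O|$, then for almost every such HMM the functions $h\mapsto P(o|h)$ are also linearly independent.*

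### 3.1 Profiles and identifiability

Rescaling the operators leaves every $b(h)$ unchanged, so relevant features cannot detect it. We therefore separate the scale factors from the rest of the model.

**Definition 2.** *Let $p_o=P(o)$ and $\bar B_o=B_o/p_o$. The profile of $M$ is $\Lambda(x)=v^\top\bar B_xb$, so that*
$$P(x)=\Lambda(x)\prod_{o}p_o^{\,n_o(x)},\tag{1}$$
*where $n_o(x)$ counts the occurrences of $o$ in $x$.*

A system is determined by its profile and the law of its first observation. If $P'$ has the same profile as $P$, then $P'(o|h)=(p'_o/p_o)P(o|h)$, and hence
$$\sum_o(p'_o/p_o-1)\,P(o|h)=0\quad\text{for all }h.\tag{2}$$
Unless $M$ is i.i.d., the functions $P(o|\cdot)$ span at least two dimensions. At most $|\mathcal O|-2$ free parameters then remain.

**Theorem 1** (Independence). *Let $M_1,\dots,M_k$ be dense systems, of any ranks, with pairwise different profiles. If $g_j\in V_{M_j}$ and $\sum_jg_j$ is constant, then every $g_j$ is constant.*

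Let $\mathcal C_f$ be the set of all dense systems for which $f$ is informative.

**Corollary 1.** *For any $f:\mathcal O^*\to\mathbb R^m$, the systems in $\mathcal C_f$ have at most $m$ different profiles.*

To see this, pick one system per profile and a nonconstant element of $V_M\cap W_f$ for each. These functions are linearly independent by Theorem 1, and $\dim W_f\le m$. Proposition 1 and Theorem 1 are proved in Appendix A.

## 4 Learning from One Relevant Feature

### 4.1 An optimal estimator for arbitrary $f$

Algorithm 1 applies the minimum distance method of Yatracos [3] to $\mathcal C_f$.

---
**Algorithm 1** Minimum distance completion

**Input:** $f$; $N$ sequences with empirical law $P_N$; optionally, a fallback law $Q$ on $\mathcal O^L$ chosen independently of them.

1. Let $\mathcal F$ consist of $\mathcal C_f$ and, if supplied, $Q$.
2. Let $\mathcal A$ consist of the sets $\{x\in\mathcal O^L:P'(x)>P''(x)\}$ for $P',P''\in\mathcal F$.

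**Output:** $\hat P\in\mathcal F$ minimizing $\max_{A\in\mathcal A}|\hat P(A)-P_N(A)|$ to within $1/N$.

---

**Theorem 2** (Main result). *There is an absolute constant $C$ such that, for any $f$, any $L$, and any system $M$, if $\mathcal F\neq\emptyset$ then with probability at least $1-\delta$,*
$$\mathrm{TV}(\hat P,P)\le3\inf_{P'\in\mathcal F}\mathrm{TV}(P',P)+C\sqrt{\frac{|\mathcal O|+\log(m/\delta)}{N}}.$$
*In particular:*

1. *If $M$ is dense and $f$ is informative for $M$, the first term is zero.*
2. *Suppose in addition that the functions $P(o|\cdot)$ are linearly independent. Then there are $L_0,c_0,C_0>0$, depending on $M$ and $f$, such that for $L\ge L_0$ the algorithm without fallback returns $M$ itself with probability at least $1-C_0e^{-c_0N}$.*
3. *Let $Q$ be the clipped and normalized output of Algorithm 3 of [1] on $N$ further sequences. Then $\hat P$ is consistent under the hypotheses of Theorem 4 of [1], whether or not $M$ is dense.*

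Irrelevant features thus cost only an additive $\log m$. Both terms of the sample complexity are needed, and so is some restriction on $M$.

**Theorem 3** (Lower bounds). *Let $\varepsilon\le1/96$ and $|\mathcal O|^L\ge2\log_2m$. There is an $f:\mathcal O^*\to\mathbb R^m$ such that any learner achieving $\mathrm{TV}\le\varepsilon$ with probability $2/3$ on every $M\in\mathcal C_f$ needs*
$$N=\Omega\big((|\mathcal O|-2+\log m)/\varepsilon^2\big).$$
*If density is dropped, $\Omega(2^L/\varepsilon^2)$ samples can be necessary, even with $|\mathcal O|=4$ and an informative scalar $f$.*

Both proofs are in Appendix B.

### 4.2 Recovering the operators by extrapolation

Now suppose we can evaluate a nonconstant function $g(h)=u^\top b(h)$, with $u$ unknown. This is the case when $f$ is nonconstant and linearly relevant in the sense of [1]. We will read the eigenvalues of one operator from the sequence $y(t)=g(w^t)$. The remaining reconstruction is then linear.

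**Definition 3.** *Let $B_w$ have eigenvalues $\lambda_1,\dots,\lambda_r$ in order of nonincreasing modulus. The word $w$ is a probe if:*

- *$\lambda_1$ is real and the products $\lambda_i\lambda_l$ $(i\le l)$ are distinct;*
- *in an eigenbasis of $B_w$, no coordinate of $v$ or $b$ is zero;*
- *with that basis scaled so that $v=\mathbf 1$, we have $u_i\ne u_1$ for $i\ge2$.*

**Proposition 2.** *Every dense $M$ and nonconstant $g\in V_M$ have a probe. If $g$ is the posterior mean of a fixed nonconstant function of the hidden state, then every single observation is a probe for almost every HMM.*

We work in this possibly complex basis, with transposes unconjugated. Put $\mu_i=\lambda_i/\lambda_1$ and $\Delta=\mathrm{diag}(\mu)$. Consider the following linear systems in the unknowns $(\alpha,b')$ and $X$, where $0\le s,t<r^2$:
$$\sum_i\big(\alpha_i-y(t)b'_i\big)\mu_i^t=0,\qquad \mathbf 1^\top b'=1,\tag{3}$$
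$$\big(u-g(w^sow^t)\mathbf 1\big)^\top\Delta^tX\Delta^sb=0,\qquad\mathbf 1^\top Xb=1.\tag{4}$$
Lemma 1 in Appendix B shows that their unique solutions are $(u\circ b,\,b)$ and $\bar B_o$, where $\circ$ is the entrywise product.

**Conditioning** Since the products $\mu_i\mu_l$ are distinct, only conjugate eigenvalues can share a modulus. Call a real eigenvalue or a conjugate pair a *block*. Let $\gamma\in(0,1]$ be such that the modulus drops by a factor of at least $e^\gamma$ between consecutive blocks. Let $K\ge2$ bound:

- the norms of $u$, $\bar B_o$, $\bar B_o^{-1}$ and all states $b(h)$;
- the reciprocals of $|b_i|$, of $|\mu_i|$, of $|u_i-u_1|$ for $i\ge2$, and of the distances between the products $\mu_i\mu_l$;
- the reciprocals of the least singular values of (3) and (4).

A finite $K$ exists, because $b(h)$ is a fixed linear image of a vector of test probabilities.

---
**Algorithm 2** Spectral completion from one feature

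**Input:** $g$, $r$, a probe $w$, $\gamma$, $K$, an integer $n$, and $2N$ sequences. Set $\eta=e^{-\gamma n}$ and $q=\lceil2+2\gamma^{-1}\ln K\rceil$.

1. *Eigenvalues.* Start with $\nu_1=1$. While the list $\nu_1,\dots,\nu_k$ has $k<r$:
   - Form the sequences $1$, $t^\ell\nu_i^t$ and $y(t)t^\ell\nu_i^t$ for $2\le i\le k$ and $0\le\ell<q$. If $\nu_2,\nu_3$ were found as a pair, add $t^\ell(\nu_3\nu_i)^t$ for $3\le i\le k$. Let $D$ be their number and $E$ their span.
   - For $s=n,\dots,n+3$, interpolate $y$ at $s,\dots,s+D-1$ by an element of $E$. Let $R_{s-n}$ be $y$ minus the interpolant at $s+D$.
   - If $|R_0R_2-R_1^2|\le\eta^{1/4}(|R_0|^2+|R_1|^2)$, append $R_1/R_0$. Otherwise solve $R_{j+2}=c_1R_{j+1}+c_0R_j$ for $j=0,1$, and append both roots of $z^2-c_1z-c_0$.
2. *Operators.* Solve (3) and then (4) by least squares, using the estimates obtained so far. Set $\hat\Lambda(x)=\mathrm{Re}\,(\mathbf 1^\top\hat{\bar B}_x\hat b)$ and $\kappa(h,o)=\hat\Lambda(ho)/\hat\Lambda(h)$.
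3. *Scale factors.* For each $o$, let $Y_o(x)=\sum_{t=0}^{L-1}\kappa(x_{1:t},o)$. Let $\tau_o$ be its $k_0$-th largest value on the first $N$ sequences, where $k_0=\lceil16\ln(18|\mathcal O|)\rceil$. Along each remaining sequence, give step $t$ the largest weight $\omega_t\in[0,1]$ that keeps $\sum_{t'\le t}\omega_{t'}\kappa(x_{1:t'},o)\le\tau_o$. Summing over these sequences and their steps, set
$$\hat p_o=\frac{\sum\omega_t\,\mathbb I[x_{t+1}=o]}{\sum\omega_t\,\kappa(x_{1:t},o)}.$$

**Output:** the model $\hat P(o|h)\propto\hat p_o\,\kappa(h,o)$.

---

**Theorem 4.** *Let $M$ be dense and $N\ge k_0$. For a suitable $n=\mathrm{poly}(r,1/\gamma,\log K,L,\log N)$, with probability at least $2/3$ Algorithm 2 satisfies*
$$\mathrm{TV}(\hat P,P)\le C\left(\sqrt{\frac{|\mathcal O|}{N}}+\frac{|\mathcal O|\log|\mathcal O|}{N}\right),$$
*where $C$ is absolute. The number of arithmetic operations and square roots, and the total length of the queries to $g$, are $\mathrm{poly}(N,L,|\mathcal O|,r,|w|,1/\gamma,\log K)$. It suffices to evaluate $g$ to within $\eta K^{-n}$, that is, to polynomially many digits.*

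Rank and conditioning affect only the computation. The proof is in Appendix B.1.

## 5 Related Work

The model and the notion of relevance come from [1], and we know of no later finite-sample analysis of that setting. Without side information, the spectral bound of Hsu et al. [4] grows with the rank, the horizon, and inverse singular values. Likelihood-based bounds [5] also grow with the rank and horizon. Without $f$, no bound free of both is possible, since dense HMMs approximate every law on $\mathcal O^L$.

The closest reconstruction results assume richer access. Beimel et al. [6] learn weighted automata from their exact values and equivalence queries. Kakade et al. [7] learn HMMs from exact conditional probabilities of chosen futures. Mattila et al. [8] recover an HMM from entire posterior vectors, and solving linear equations for operators up to scale, as in (4), follows that inverse filtering idea. Our learner sees one unknown linear functional of the state, possibly mixed with arbitrary functions. Recovering a state from scalar views also has precedents in delay embedding [9] and projective reconstruction [10].

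The proof of Theorem 1 is in the spirit of the Goursat–Kolchin–Ribet criterion [11]. Step 1 of Algorithm 2 combines generalized Richardson extrapolation [12] with Prony's method. The minimum distance, VC, and Assouad arguments are standard [3, 13].

## 6 Conclusions

For dense systems, one relevant feature reduces learning to choosing among $m$ profiles and estimating the law of the first observation. This also shows that exact linear relevance is a strong assumption for such systems, because a relevant feature encodes almost the whole model.

Systems with singular operators, such as Markov chains and HMMs with zero emission probabilities, are not dense. They receive only the general inequality and the fallback guarantee of Theorem 2. Efficient learning with arbitrary irrelevant features remains open, as does learning from features that are only roughly relevant.

## Appendix

## A Proofs of Sec. 3

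Topological terms in this appendix refer to the Zariski topology over $\mathbb C$. We use these standard facts about linear algebraic groups [14, 15].

- The closure of a subsemigroup is a subgroup, and images of homomorphisms are closed.
- If a connected group $G$ acts transitively on a projective space, each stabilizer $S$ is parabolic and hence connected. The space is isomorphic to $G/S$.
- Automorphisms of projective space are linear.

In particular, a realization with invertible operators satisfies the polynomial condition of Definition 1 exactly when $\{cB_x:c\in\mathbb C^\times,\ x\in\mathcal O^*\}$ has closure $GL_r$.

***Proof of Proposition 1.*** Fix observations $o\neq o'$. For almost every HMM:

- all parameters are positive;
- $T$ is invertible and $T^{-1}$ has no zero entry;
- the $r$ ratios $e_{o'}(i)/e_o(i)$ are multiplicatively independent.

Let $G$ be the closure of $\{cB_x\}$. It contains the diagonal matrix $B_o^{-1}B_{o'}$, whose powers are dense in the diagonal torus by multiplicative independence. So $G$ contains the torus, and therefore $T$.

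Write $J_{ij}$ for the matrix units. The Lie algebra of $G$ contains all diagonal matrices and $TJ_{11}T^{-1}$, which has no zero entry. It is stable under conjugation by the torus, and the $J_{ij}$ with $i\ne j$ have distinct nontrivial weights. Hence it contains every $J_{ij}$, and $G=GL_r$.

The products $B_x$ then span all matrices, so the realization is minimal and the HMM is dense. Finally, $P(o|h)=e_o^\top b(h)$, the states span $\mathbb R^r$, and the $e_o$ are almost always independent when $r\ge|\mathcal O|$. ∎

***Proof of Theorem 1.*** Suppose not. Discard the constant $g_j$ and absorb the remaining constant into one of the others. Then $\sum_jg_j=0$ with every $g_j$ nonconstant.

Let $(b_j,\{B^j_o\},v_j)$ be a minimal realization of $M_j$, of dimension $r_j$, and order the systems so that $r=r_1$ is largest. Write $g_j(h)=u_j^\top B^j_hb_j/v_j^\top B^j_hb_j$. Then $u_j$ is not a multiple of $v_j$.

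Let $G\subset\prod_jGL_{r_j}$ be the closure of $\{(c_1B^1_x,\dots,c_kB^k_x)\}$, and let $G^0$ be its identity component. By density, each projection $\pi_j:X\mapsto X_j$ maps $G$ onto $GL_{r_j}$. It also maps $G^0$ onto $GL_{r_j}$, because that group is connected.

Put $N_j(X)=u_j^\top X_jb_j$ and $D_j(X)=v_j^\top X_jb_j$. No $D_j$ vanishes identically on $G^0$. Clearing denominators and passing to the closure gives
$$\sum_jN_j\prod_{l\ne j}D_l=0\quad\text{on }G.\tag{5}$$

*Step 1: two denominators share a hypersurface.* The set $H=\{A\in GL_r:v_1^\top Ab_1=0\}$ is a nonempty open subset of a hyperplane, since $r\ge2$. Let $Z$ be an irreducible component of the zero set of $D_1$ in $G^0$. It has codimension one. All fibers of $\pi_1|_{G^0}$ have dimension $\dim G^0-r^2$. So $\pi_1(Z)$ has dimension at least $r^2-1$ and is dense in $H$.

The form $u_1^\top Ab_1$ is not a multiple of $v_1^\top Ab_1$, so $N_1$ does not vanish identically on $Z$. On $Z$, equation (5) reads $N_1\prod_{l\ne1}D_l=0$. By irreducibility, some $D_j$ with $j\ne1$ vanishes on $Z$. By dimension, $Z$ is a component of the zero set of $D_j$ in $G^0$.

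*Step 2: the stabilizers coincide.* Let $S_i\subset G^0$ be the stabilizer of the line $\mathbb Cb_i$. Since $G^0$ is transitive on $\mathbb P^{r_i-1}$, the group $S_i$ is connected and has codimension $r_i-1$.

Right translation by $X\in S_j$ multiplies $D_j$ by a nonzero scalar, so it permutes the components of the zero set of $D_j$. As $S_j$ is connected, $ZX=Z$. Projecting and taking closures gives $HX_1=H$. The form $A\mapsto v_1^\top AX_1b_1$ therefore vanishes on $H$, which forces $X_1b_1\in\mathbb Cb_1$.

Thus $S_j\subset S_1$, and so $r_j\ge r$. By maximality $r_j=r$, and by connectedness $S_j=S_1$.

*Step 3: the realizations agree up to scalars.* Both projective spaces are now isomorphic to $G^0/S_1$. This gives a $G^0$-equivariant isomorphism between them that takes $[b_1]$ to $[b_j]$, and it is linear. After a change of basis for $M_j$, we have $b_j\propto b_1$ and $X_j\propto X_1$ for all $X\in G^0$. Since $D_j$ vanishes on $Z$, the form $v_j^\top Ab_1$ vanishes on $H$. Hence $v_j\propto v_1$.

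Now take any $X\in G$. It normalizes $G^0$, so $X_jAX_j^{-1}\propto X_1AX_1^{-1}$ for all $A\in GL_r$. The center of $PGL_r$ is trivial, so $X_j\propto X_1$. In particular $B^j_o=c_oB^1_o$, and
$$P_j(x)=c\,P_1(x)\prod_oc_o^{\,n_o(x)}.$$
The empty sequence gives $c=1$, and sequences of length one give $c_o=P_j(o)/P_1(o)$. So $M_j$ and $M_1$ have the same profile, a contradiction. ∎

## B Proofs of Sec. 4

***Proof of Theorem 2.*** By Corollary 1 and (1), $\mathcal A$ is covered by at most $(m+1)^2$ families of the form
$$\Big\{\{x:\psi(x)+\textstyle\sum_o\theta_on_o(x)>0\}:\theta\in\mathbb R^{\mathcal O}\Big\}.$$
Here $\psi$ is the log-ratio of two profiles, or of a profile and $Q$. Points where $\psi$ is infinite belong to no shattered set. Elsewhere these are positivity sets of a function space of dimension at most $|\mathcal O|+1$. So each family has VC dimension at most $|\mathcal O|+1$.

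For a family of VC dimension $V$, the uniform deviation of the empirical law is $O(\sqrt{(V+\log(1/\delta))/N})$ with probability $1-\delta$ [13, Chapters 2–4]. A union bound gives
$$\Gamma:=\max_{A\in\mathcal A}|P_N(A)-P(A)|=O\Big(\sqrt{(|\mathcal O|+\log(m/\delta))/N}\Big).$$
For any $P'\in\mathcal F$, the distance $\mathrm{TV}(\hat P,P')$ is attained on a set in $\mathcal A$. By the choice of $\hat P$,
$$\mathrm{TV}(\hat P,P')\le2\max_{A\in\mathcal A}|P'(A)-P_N(A)|+1/N\le2\,\mathrm{TV}(P',P)+2\Gamma+1/N.$$
The triangle inequality gives the main bound, and claims 1 and 3 follow.

For claim 2, equation (2) shows that $M$ is the only system with its profile $\Lambda$. Choose $L_0\ge1$ so that each of the finitely many other profiles in $\mathcal C_f$ differs from $\Lambda$ on a word of length at most $L_0$. Near $P$, the profile values on such words are continuous functions of the law on $\mathcal O^{L_0}$. So all other members of $\mathcal C_f$ are at distance at least some $\rho>0$ from $P$, for every $L\ge L_0$. Apply the main bound with $\delta$ chosen to make it equal $\rho/2$. ∎

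***Proof of Theorem 3.*** Let $a=48\varepsilon\le1/2$. For $\sigma\in\{\pm1\}^k$, let $q_\sigma$ be the law on $k$ pairs of points that gives the $i$-th pair masses $(1\pm a\sigma_i)/(2k)$. Put $N_0=k/(216a^2)$ and $\rho=\min\{\varepsilon,1/(24N_0)\}$.

We claim that any family containing a law within $\rho$ of each $q_\sigma$ needs at least $N_0$ samples. Suppose a learner succeeds with $N<N_0$, and run it on samples from $q_\sigma$. With probability at least $2/3-1/24$, its output is within $2\varepsilon$ of $q_\sigma$. Round the output to the nearest $q_{\hat\sigma}$. On that event $\hat\sigma$ errs on at most a fraction $4\varepsilon/a=1/12$ of the coordinates. The expected error fraction is therefore at most $11/24$.

On the other hand, neighboring $q_\sigma$ have KL divergence $(a/k)\ln\frac{1+a}{1-a}\le3a^2/k$. For uniform $\sigma$, Pinsker's inequality shows that each coordinate is wrong with probability at least $\frac12\big(1-\sqrt{3Na^2/(2k)}\big)>11/24$. This proves the claim.

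Every law on $\mathcal O^L$ comes from an HMM, so by Proposition 1 it can be approximated arbitrarily well by a dense HMM. We use three constructions.

*The term $\log m$.* Take $k=\lfloor\log_2m\rfloor$ and place the $q_\sigma$ on $2k$ words of $\mathcal O^L$. Approximate each by a dense system $M_\sigma$. Let $f$ list one nonconstant element of each $V_{M_\sigma}$, padded with zeros.

*The term $|\mathcal O|-2$.* Take $k=\lfloor(|\mathcal O|-1)/2\rfloor$ and a dense binary HMM that emits $10^{L-1}$ with probability at least $1-\rho/2$. Split the symbol $1$ into $|\mathcal O|-1$ symbols with operators $q'(o)B_1$, where $q'$ is positive and within $\rho/2$ of $q_\sigma$. These systems are dense. Their states $b(h)$ do not depend on $q'$, so one scalar function is informative for all of them.

Choosing the construction with the larger $k$ gives the first bound, which is trivial if both values are zero.

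*Without density.* Run a fixed dense binary HMM alongside an independent one that approximates $q_\sigma$ on $\{0,1\}^L$, with $k=2^{L-1}$. A nonconstant prediction about the first track is informative for every such product. That track is independent of $\sigma$, so the claim applies to the second track. ∎

### B.1 Analysis of Algorithm 2

***Proof of Proposition 2.*** Let $\Psi(A)$ be the product of four homogeneous polynomials:

- the discriminant of the characteristic polynomial of $\mathrm{Sym}^2A$;
- the Krylov determinant $\det[b,Ab,\dots,A^{r-1}b]$;
- the Krylov determinant of $v$ under $A^\top$;
- the Krylov determinant of $u\wedge v$ under $\wedge^2A^\top$.

Since $u$ and $v$ are independent, $\Psi$ is nonzero at a matrix with a generic eigenbasis and distinct prime eigenvalues. If $\Psi(B_w)\ne0$, then $w$ meets every condition of Definition 3 except possibly that $\lambda_1$ is real.

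In a Zariski dense subsemigroup of $PGL_r(\mathbb R)$, the elements whose eigenvalues have distinct moduli are again Zariski dense [15]. One of them has $\Psi\ne0$, and it gives a probe.

For HMMs, the pair $(B_o,b)$ has a density when the parameters do. So $\Psi(B_o)\ne0$ almost everywhere, and Perron's theorem makes $\lambda_1$ real. ∎

**Lemma 1.** *Systems (3) and (4) have the unique solutions $(u\circ b,b)$ and $\bar B_o$.*

*Proof.* Substitution shows that these are solutions. For uniqueness, suppose $x$ has no zero entry and
$$(\alpha^\top\zeta)(x^\top\zeta)=\big((u\circ x)^\top\zeta\big)(x'^\top\zeta)\quad\text{for all }\zeta.\tag{6}$$
The vectors $x$ and $u\circ x$ are independent. Unique factorization therefore gives $x'=cx$ and $\alpha=c\,u\circ x$ for some $c$.

A solution of (3) satisfies (6) with $x=b$ and $x'=b'$ at the points $\zeta=\Delta^t\mathbf 1$, $t<r^2$. A quadratic form vanishing at these points is zero, by the Vandermonde determinant on the distinct nodes $\mu_i\mu_l$. So (6) holds, and the normalization gives $c=1$.

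A solution of (4) satisfies (6) with $x=B_o\vartheta$, $x'=X\vartheta$ and $\alpha=u\circ X\vartheta$, at the points $\zeta=\Delta^t\mathbf 1$, $\vartheta=\Delta^sb$. The relation is quadratic in each of $\zeta$ and $\vartheta$, and $b$ has no zero entry. The same argument, applied to each variable, shows that it holds identically. So $X\vartheta\propto B_o\vartheta$ on a nonempty open set of $\vartheta$, and $B_o^{-1}X$ is scalar. The normalization gives $X=\bar B_o$. ∎

**Lemma 2.** *There is $n_0=\mathrm{poly}(r,1/\gamma,\log K)$ such that, for $n\ge n_0$, Step 1 is well defined and returns $|\nu_i-\mu_i|\le\eta^{1/2}$, up to order within blocks.*

*Proof.* In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide factors $\exp(\mathrm{poly}(r,q,\log K))$ that do not depend on $n$ or on the iteration. Note that $D\le3qr$ and $\eta^{q/2}\le\eta K^{-n}\le\eta|\mu_r|^n$.

Let $y(t)$ denote the value actually obtained, which is within $\eta K^{-n}$ of $g(w^t)$. Put $z(t)=y(t)-u_1$, $a_i=b_i(u_i-u_1)/b_1$ and $\beta_i=b_i/b_1$. The identity $\sum_ib_i(u_i-g(w^t))\mu_i^t=0$ gives
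$$z(t)=\sum_{i\ge2}\big(a_i-\beta_iz(t)\big)\mu_i^t+O(\eta K^{-n}).\tag{7}$$
For $n\le s\le n+3$ and $0\le j\le D$, it follows that $z(s+j)=O(\eta)$ and
$$\phi(j):=\frac{z(s+j)}{a_2\mu_2^s}=\mu_2^j+\theta_s\mu_3^j+O(\eta).\tag{8}$$
The second term is absent if $\mu_2$ is real. Otherwise $\theta_s=a_3\mu_3^s/(a_2\mu_2^s)=O(1)$.

Assume inductively that $k$ ends a block, and that $\nu_1,\dots,\nu_k$ have errors at most $e\in[\eta,\eta^{1/2}]$.

*The residual is nearly a fixed filter.* On the window $t=s+j$, the space $E$ is spanned by $1$, $j^\ell\nu_i^j$, $\phi(j)j^\ell\nu_i^j$ and, in the paired case, $j^\ell(\nu_3\nu_i)^j$. Replacing $\nu$ by $\mu$ and $\phi$ by the main terms of (8) changes these sequences by $O(e)$.

The resulting sequences are a unitriangular transformation, with $O(1)$ entries, of $1$ and the sequences $j^\ell\chi^j$ for $\ell<q$. Here $\chi$ ranges over $\mu_i$ and $\mu_2\mu_i$ for $2\le i\le k$ and, in the paired case, $\mu_3\mu_i$ for $3\le i\le k$.

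Since $\mu_1=1$, these nodes and $1$ are distinct products of two eigenvalues. They are $1/K$-separated and have modulus at least $K^{-2}$. By the confluent Vandermonde determinant formula, the interpolation matrix has an inverse of norm $O(1)$. This persists under the $O(e)$ perturbation, so the interpolant exists and is unique.

The residual at $s+D$ is therefore a linear functional $\mathcal L_s$ of the window that annihilates $E$ exactly. Its coefficients are within $O(e)$ of those of the monic polynomial
$$F(X)=(X-1)\prod_\chi(X-\chi)^q.$$
Separation also gives $|F(\mu_i)|=\Omega(1)$ for $i>k$.

*Known eigenvalues are removed.* For $2\le i\le k$, write $\mu_i=\nu_i(1+\zeta)$ with $\zeta=O(\eta^{1/2})$. Then
$$\mu_i^j=\nu_i^j\sum_{\ell<q}\binom j\ell\zeta^\ell+O(\eta^{q/2}).$$
So the $i$-th term of (7) is within $O(\eta K^{-n})$ of $E$ on the window.

Let $I$ be the next block. The terms of (7) with $i>k$ sum to $\sum_{i\in I}a_i\mu_i^t+O(\eta|\mu_{k+1}|^n)$. Since $\mathcal L_sy=\mathcal L_sz$, we obtain for $j=0,\dots,3$
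$$\frac{R_j}{|\mu_{k+1}|^n}=\sum_{i\in I}A_i\mu_i^j+O(e),\qquad A_i=a_iF(\mu_i)\Big(\frac{\mu_i}{|\mu_i|}\Big)^n.$$
Each $|A_i|$ is both $O(1)$ and $\Omega(1)$.

*The next block is found.* The test in Step 1 is scale invariant, so we may use these normalized residuals.

- If $|I|=1$, then $R_0R_2-R_1^2=O(\eta^{1/2})$ and $|R_0|=\Omega(1)$. The test passes, and $R_1/R_0=\mu_{k+1}+O(e)$.
- If $I=\{i,l\}$, then $R_0R_2-R_1^2=A_iA_l(\mu_i-\mu_l)^2+O(e)$, which has modulus $\Omega(1)$. The test fails. The fitted quadratic is within $O(e)$ of $(z-\mu_i)(z-\mu_l)$. Its roots are separated, so they have error $O(e)$.

Each iteration thus multiplies the error bound by at most some $C_1=\exp(\mathrm{poly}(r,q,\log K))$, starting from $e=\eta$. Taking $\eta\le C_1^{-4r}$, with $C_1$ large enough, justifies all the smallness conditions and closes the induction. ∎

**Lemma 3.** *Suppose $P(o|h)=p_o\kappa(h,o)(1+\xi_{h,o})$ with $|\xi_{h,o}|\le\xi\le1/2$ for all $|h|<L$. With probability at least $2/3$, Step 3 gives*
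$$\mathrm{TV}(\hat P,P)=O\big(\sqrt{|\mathcal O|/N}+|\mathcal O|k_0/N+\xi\sqrt L\big),$$
*with an absolute implied constant.*

*Proof.* By Chernoff bounds, except with probability $e^{-k_0/4}+e^{-k_0/6}$,
$$P(Y_o>\tau_o)\le2k_0/N,\qquad P(Y_o\ge\tau_o)\ge k_0/(2N).$$
Condition on thresholds satisfying these inequalities for all $o$. Let $\bar Y_o=\mathbb E\min(Y_o,\tau_o)$, which is at least $\tau_ok_0/(2N)$.

The denominator $S_o$ of $\hat p_o$ is a sum of $N$ independent copies of $\min(Y_o,\tau_o)$. So $S_o\ge N\bar Y_o/2$ except with probability $e^{-k_0/16}$. Summed over $o$, all these failure probabilities total at most $1/6$.

The weights depend only on the past, so $Z_o=\sum\omega_t\big(\mathbb I[x_{t+1}=o]-P(o|x_{1:t})\big)$ is a sum of martingale differences. Thus $\mathbb EZ_o^2\le2Np_o\bar Y_o$. With $c_o=\hat p_o/p_o$, we have $|c_o-1|\le\xi+|Z_o|/(p_oS_o)$. Also $\sum_op_o\bar Y_o\le2L$. Markov's inequality then gives, outside a further probability $1/6$,
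$$\sum_op_o\bar Y_o(c_o-1)^2\le4L\xi^2+8\sum_o\frac{Z_o^2}{N^2p_o\bar Y_o}\le4L\xi^2+\frac{96|\mathcal O|}N.\tag{9}$$

Write $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which is at least $\mathrm{TV}(P,Q)$. Normalizing a vector at most doubles its distance from a unit vector. Hence
$$\mathsf H^2\big(P(\cdot|h),\hat P(\cdot|h)\big)\le8\sum_op_o\kappa(h,o)\big(\xi^2+(c_o-1)^2\big).\tag{10}$$

Call $h$ *good* if, for every $o$, the sum of $\kappa(h',o)$ over the prefixes $h'$ of $h$, including $h$, is at most $\tau_o$. Let $P'$ follow $\hat P$ at good histories and $P$ elsewhere. The Hellinger chain rule ([16, Lemma D.2], building on work of Jayram) states that
$$\mathsf H^2(P,P')\le7\,\mathbb E_P\sum_{t<L}\mathsf H^2\big(P(\cdot|x_{1:t}),P'(\cdot|x_{1:t})\big).$$
Along any sequence, the sum of $\kappa(h,o)$ over good histories is at most $\min(Y_o,\tau_o)$. So (9) and (10) give $\mathsf H^2(P,P')=O(|\mathcal O|/N+L\xi^2)$.

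Finally, $P'$ and $\hat P$ agree outside the event $\mathcal B=\{Y_o>\tau_o\text{ for some }o\}$. Therefore
$$\mathrm{TV}(P,\hat P)\le\mathrm{TV}(P,P')+P'(\mathcal B)\le2\,\mathrm{TV}(P,P')+2|\mathcal O|k_0/N.\qquad∎$$

***Proof of Theorem 4.*** By Lemma 2, the eigenvalues have error at most $\eta^{1/2}$. By Lemma 1 and the definition of $K$, systems (3) and (4) are consistent and have least singular value at least $1/K$. Least squares therefore recovers $b$, then $u_i=\alpha_i/b_i$, and then every $\bar B_o$, with error $\eta'=(rK)^{O(1)}\eta^{1/2}$.

We have $\bar B_xb=\Lambda(x)b(x)$, and $\|b\|\ge r^{-1/2}$ because $\mathbf 1^\top b=1$. Hence $\Lambda(x)\ge K^{-L-1}r^{-1/2}$ for $|x|\le L$. Telescoping the matrix product gives
$$|\hat\Lambda(x)-\Lambda(x)|\le\sqrt r\,(L+1)(2K)^{L+1}\eta'.$$
Since $P(o|h)=p_o\Lambda(ho)/\Lambda(h)$, an $n$ of the stated size makes the hypothesis of Lemma 3 hold with $\xi=1/(2\sqrt{NL})$. That lemma gives the error bound.

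Step 1 solves $O(r)$ linear systems of size $O(qr)$. Step 2 solves $|\mathcal O|+1$ systems with $O(r^4)$ equations each. Every query has length $O((n+qr+r^2)|w|)$, and Step 3 makes one pass over the data. This proves the complexity claim. ∎
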